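\documentclass[12pt,a4paper]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Determining the mixing advantage from unmixed systems]
{Unmixed systems of size at most $n$ determine the mixing advantage
to order $1/\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_n$, $n\geq2$, be independent non-negative random
variables with finite means. Suppose that, for each $i$ and each $k$
in a set $\Lambda$, we know the expected maximum of $k$ independent
copies of $X_i$. For every $n$ and every non-empty $\Lambda$ we find,
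up to absolute constants, the worst-case relative gap between the best
upper and lower bounds for $\E[\max_iX_i]$ that these data allow. The
gap has order $\sqrt n/N+n/N^2$ for $\Lambda=\{1,\ldots,N\}$, and
order $(\log n)/r$ for the best choice of $r\geq2\log_2n+4$ sizes. The
mixing factor of Hamza, Jagers, Sudbury and Tokarev, which size $n$
alone can leave anywhere between $1$ and $2-1/n$, is determined by the
sizes $1,\ldots,n$ to order $1/\sqrt n$ and, in the worst case, no
better.
\end{abstract}

\maketitle

\section{Introduction}

A lamp holds $n$ bulbs with independent lifetimes and gives light
until the last of them burns out. Bulbs are sold by several makers,
each of whom publishes the mean lifetime of lamps fitted entirely with
its own product. If we fit a lamp with bulbs of different makes, how
accurately can its mean lifetime be predicted from the published
figures?

In the terminology of Hamza, Jagers, Sudbury and Tokarev \cite{HJST},
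independent lifetimes $X_1,\ldots,X_n$ form an \emph{$n$-assembly},
whose \emph{performance} is $\E[\max_iX_i]$. The assembly is
\emph{similar} if its members share one distribution. If $M_i$ is the
performance of $n$ copies of $X_i$, their theorem reads
\begin{equation}
\frac1n\sum_iM_i\leq\E[\max_iX_i]\leq
\frac1n\sum_iM_i+\frac{n-1}n\max_iM_i.\label{Old}
\end{equation}
When the $M_i$ are equal, the \emph{mixing factor}
$\theta_n=\E[\max_iX_i]/\max_iM_i$ thus lies between $1$ and $2-1/n$,
and they show that neither end can be moved.

To do better for general lifetimes one needs more data, and the
natural data are the performances of similar assemblies of other
sizes. We determine, up to absolute constants, how far (\ref{Old}) can
be improved in this way, for every $n$ and every set of sizes. For
instance, adding the sizes below $n$ reduces the worst-case
uncertainty in $\theta_n$ from order $1$ to order $1/\sqrt n$. We
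construct assemblies showing that no bound based on these data can
reduce this order further, even when the $M_i$ are equal.

Since \cite{HJST}, Hamza and Sudbury \cite{HS} have found the sharp
upper bound in terms of $M_1,\ldots,M_n$ for bounded lifetimes, and
Tokarev and Borovkov \cite{TB} have studied how performance depends on
the number of components of each type. Performances of similar
assemblies also appear in team selection, as replication test scores.
The result closest to ours is due to Sekar, Vojnovic and Yun
\cite{SVY}. They use the sizes $1,\ldots,n$ to approximate a class of
submodular objectives, including the expected maximum, within a factor
$O(\log n)$. For the expected maximum, we show that the best factor
obtainable from the same data is $1+\Theta(1/\sqrt n)$.

It is classical that the expected maxima of samples of all sizes
determine a distribution \cite{Hoe,Chan}, and that by M\"untz's
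theorem any set of sizes with $\sum1/k=\infty$ suffices (see
\cite{Huang,Pap}). Mallows \cite{Mal} bounds a single distribution
function using finitely many expected order statistics. Our formula is
modelled on Newman's quantitative form of M\"untz's theorem
\cite{New74}. There, the error in approximating Lipschitz functions on
$[0,1]$ by combinations of $1$ and $x^k$, $k\in\Lambda$, is governed by
$\max_{\re z=1}|z|^{-1}\prod_{k\in\Lambda}|(k-z)/(k+z)|$. For two
bounded lifetimes and the sizes $1,\ldots,N$, our rate $1/N$
corresponds to Jackson's theorem and to Bernstein's theorem on the
approximation of $|x|$ \cite{Ber}. The work here lies in obtaining the
correct dependence on $n$, relative errors for unbounded lifetimes,
and matching examples for every set of sizes.

\subsection*{Notations and Assumptions}
All lifetimes are non-negative with finite mean, $n\geq2$, and
$\Lambda$ is a non-empty, possibly infinite, set of positive integers.
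We use $\vee$ and $\wedge$ for maximum and minimum. As in \cite{HJST},
$X_{(n)}=X_1\vee\ldots\vee X_n$, and $X^{(k)}$ is the maximum of $k$
independent copies of $X$. Put $M_X(k)=\E[X^{(k)}]$, so that
$M_i=M_{X_i}(n)$.

We say that $X$ and $Y$ are \emph{matched} if $M_X(k)=M_Y(k)$ for all
$k\in\Lambda$. Two $n$-assemblies are matched if $X_i$ and $Y_i$ are
matched for each $i$. Excluding the assembly that is identically zero,
we set
$$\rho_n(\Lambda)=\sup\frac{\E[X_{(n)}]}{\E[Y_{(n)}]},$$
the supremum being over matched $n$-assemblies. This is the worst-case
ratio of the best upper bound to the best lower bound that can be
expressed in terms of the numbers $M_{X_i}(k)$, $k\in\Lambda$.

The letters $c$ and $C$ denote positive absolute constants, which may
change from line to line and never depend on $n$, $\Lambda$ or the
distributions. We write $x\asymp y$ if $cy\leq x\leq Cy$. Finally,
$\xi$ is a standard exponential random variable and $e^{-\infty}=0$.

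\section{The Gap Between the Best Bounds}
\subsection{The Main Results}
The set $\Lambda$ enters only through the function
$$\tau(y)=\sum_{k\in\Lambda}\frac{2k}{k^2+y^2}\in(0,\infty].$$
With $m$ ranging over integers and $y$ over real numbers, define
$$\eps_n=\max_{1\leq m<n}\ \sup_{y\geq m}\ \frac my\,e^{-m\tau(y)},
\qquad \gamma_n=1\wedge\min_{1\leq m<n}m\tau(m).$$

\begin{theorem}\label{Main}
For every $n\geq2$ and every non-empty set $\Lambda$ of positive
integers,
$$c\,\frac{\eps_n}{\gamma_n}\leq\rho_n(\Lambda)-1\leq
C\,\frac{\eps_n}{\gamma_n}.$$
\end{theorem}

For the mixing factor, only $\eps_n$ matters.

\begin{theorem}\label{Factor}
Suppose that $n\in\Lambda$. The mixing factors of any two matched
$n$-assemblies differ by at most $C\eps_n$. There are matched
$n$-assemblies with $M_1=\ldots=M_n=1$ whose mixing factors differ by
at least $c\eps_n$.
\end{theorem}

\begin{corollary}\label{Consec}
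If $\Lambda=\{1,\ldots,N\}$, then $\eps_n\asymp1\wedge(\sqrt n/N)$ and
$$\rho_n(\Lambda)-1\asymp\frac{\sqrt n}N+\frac n{N^2}.$$
In particular, the sizes $1,\ldots,n$ leave a worst-case uncertainty
of order $1/\sqrt n$ in $\theta_n$.
\end{corollary}

Consecutive sizes can be far from the best choice when the number of
published figures is limited.

\begin{corollary}\label{Design}
Let $r$ and $N$ be integers with $2\log_2n+4\leq r\leq N$ and
$rN\geq n$. Then
$$\min_{\Lambda\subset\{1,\ldots,N\},\ 1\leq|\Lambda|\leq r}
\big(\rho_n(\Lambda)-1\big)\asymp\frac{\log n}r+\sqrt{\frac n{rN}}.$$
With no restriction on the largest size, the infimum has order
$(\log n)/r$.
\end{corollary}

\begin{remark}
The two extreme cases of Theorem \ref{Main} agree with known facts. If
$\Lambda=\{n\}$, then $\eps_n\asymp1$ and $\gamma_n\asymp1/n$, and
indeed the ratio of the two bounds in (\ref{Old}) is $n$ when only one
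$M_i$ is non-zero. At the other extreme, $\eps_n=0$ exactly when
M\"untz's condition $\sum_{k\in\Lambda}1/k=\infty$ holds.
\end{remark}

\subsection{Two Toy Examples}
Matched lifetimes can be told apart by placing them next to a
constant. The second example also shows the idea of the general
construction, which is to use a rapid oscillation concentrated on a
short interval.

\begin{enumerate}
\item Let $X$ be $0$ or $2$ with equal probabilities, and let $Y$ be
standard exponential. Both have $M(1)=1$ and $M(2)=3/2$. However,
$\E[X\vee1]=3/2$ and $\E[Y\vee1]=1+1/e$, so $\rho_2(\{1,2\})>1.09$.

\item Let $K_N(x)=\sum_{|l|<N}(1-|l|/N)e^{ilx}$ be the Fej\'er kernel.
Let $\vartheta_\pm$ have the densities $K_N(x)(1\pm\cos2Nx)/(2\pi)$ on
$[-\pi,\pi]$, and put $Z_\pm=(1+\sin\vartheta_\pm)/2$. Take $X_\pm$ to
be the lifetime in $[0,1]$ whose distribution function is the quantile
function of $Z_\pm$. Then
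$$M_{X_\pm}(k)=1-\E[Z_\pm^k],\qquad
\E[X_\pm\vee\tfrac12]=\tfrac34-\tfrac14\E|\sin\vartheta_\pm|.$$
All frequencies of $K_N(x)\cos2Nx$ exceed $N$ in absolute value, so
$X_+$ and $X_-$ are matched on $\{1,\ldots,N\}$. The Fourier series of
$|\sin x|$ gives
$$\E[X_+\vee\tfrac12]-\E[X_-\vee\tfrac12]
=\frac1\pi\sum_{|l|<N,\ l\text{ even}}\frac{1-|l|/N}{(2N+l)^2-1}
\geq\frac1{18\pi N}.$$
\end{enumerate}

\subsection{The Proofs}
We reduce the theorems to statements about a single matched pair,
which are proved in Section \ref{Comp}. We begin with the lower bound.

\begin{proof}[Proof of the lower bound in Theorem \ref{Main}]
We may assume $\sum_{k\in\Lambda}1/k<\infty$, since otherwise
$\eps_n=0$. Let $m$ attain the maximum defining $\eps_n$, and take
$X$, $Y$ and $t$ from Proposition \ref{Fine}. Form one assembly from
$m$ copies of $X$, the constant $t$ and $n-m-1$ zeros, and another in
the same way from $Y$. They are matched, and
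\begin{equation}
0\leq X_i,Y_i\leq1,\qquad
|\E[X_{(n)}]-\E[Y_{(n)}]|\geq c\eps_n.\label{Pair}
\end{equation}
Hence $\rho_n(\Lambda)-1\geq c\eps_n$. This suffices unless $\gamma_n$
is below a small absolute constant. In that case $\gamma_n=m\tau(m)$
for some $m<n$. Proposition \ref{Rough} gives matched $X$ and $Y$ with
$M_X(m)\geq\frac12-C\gamma_n$ and $M_Y(m)\leq C\gamma_n$. Using $m$
copies and $n-m$ zeros, we get
$\rho_n(\Lambda)-1\geq c/\gamma_n\geq c\eps_n/\gamma_n$.
\end{proof}

The rest of the paper uses a change of variable. If $X$ has
distribution function $F$, put $s_X(t)=-\log F(t)$. Let $\mu_X$ be the
image under $s_X$ of Lebesgue measure on $\{t\geq0:F(t)<1\}$. This is
a measure on $(0,\infty]$, and
$$M_X(z)=\int(1-e^{-zs})\,d\mu_X(s)$$
extends $M_X$ analytically to $\re z>0$. (A Laplace representation of
this kind is used in \cite{TB}.) The function
$q_X(u)=\mu_X((u,\infty])$ is the quantile of $X$ at level $e^{-u}$,
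so $q_X(\xi)$ is distributed as $X$. Conversely, this formula shows
that every finite measure on $(0,\infty]$ is $\mu_X$ for a lifetime
$X$ bounded by the total mass. Define
$$L_X(u)=\int(s\wedge u)\,d\mu_X(s)=\int_0^\infty(s_X(t)\wedge u)\,dt
=\int_0^uq_X(s)\,ds.$$
The function $L_X$ is concave and non-decreasing, with $L_X(0)=0$ and
$uq_X(u)\leq L_X(u)$. Since $\E[s\wedge\xi]=1-e^{-s}$ lies between
$\frac12(s\wedge1)$ and $s\wedge1$,
\begin{equation}
\E[X]=\E[L_X(\xi)],\qquad
uM_X(1/u)\leq L_X(u)\leq2uM_X(1/u).\label{LM}
\end{equation}
The following water-filling identity separates the members of an
assembly.

\begin{lemma}\label{Split}
For any $n$-assembly and any $u_1,\ldots,u_n\geq0$,
\begin{equation}
\sum_iL_{X_i}(u_i)\leq L_{X_{(n)}}\Big(\sum_iu_i\Big)
\leq2\Big(1\vee\sum_iu_i\Big)\E[X_{(n)}].\label{Super}
\end{equation}
There are continuous non-decreasing functions $u_i(S)\geq0$ of
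$S\geq0$ such that $\sum_iu_i(S)=S$ and
$\sum_iL_{X_i}(u_i(S))=L_{X_{(n)}}(S)$.
\end{lemma}

\begin{proof}
Independence gives $s_{X_{(n)}}=\sum_is_{X_i}$. The first inequality
follows by integrating
$\sum_i(s_i\wedge u_i)\leq(\sum_is_i)\wedge(\sum_iu_i)$ with
$s_i=s_{X_i}(t)$. The second follows from concavity and (\ref{LM}).
The first is an equality if $(u_i)$ is comparable, in the
coordinatewise order, with each of the vectors
$\mathbf s(t)=(s_{X_i}(t))_i$.

These vectors form a chain in $[0,\infty]^n$. Given $S$, let
$\mathbf a$ be the supremum of those with coordinate sum at most $S$,
and $\mathbf b$ the infimum of the others. (An empty supremum is $0$
and an empty infimum is $\infty$ in each coordinate.) Then
$\mathbf a\leq\mathbf b$ and $\sum_ia_i\leq S\leq\sum_ib_i$. Obtain
$\mathbf u(S)$ by raising the coordinates of $\mathbf a$ towards those
of $\mathbf b$, in the order $1,\ldots,n$, until the sum is $S$. This
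vector is comparable with the whole chain.

Let $S<S'$. If some $\mathbf s(t)$ has its sum in $(S,S']$, then
$\mathbf u(S)\leq\mathbf s(t)\leq\mathbf u(S')$. Otherwise $S$ and
$S'$ have the same $\mathbf a$ and $\mathbf b$, and again
$\mathbf u(S)\leq\mathbf u(S')$. Non-decreasing functions whose sum is
$S$ are continuous.
\end{proof}

Proposition \ref{Local} will compare $L_X(u)$ with $L_Y(u)$ at a
resolution $h$ that depends on $\Lambda$. The next lemma finds an
admissible resolution in terms of $\eps_n$.

\begin{lemma}\label{Scale}
Let $0<\eta\leq1$ satisfy $\eta\geq2e^2\eps_n$. Put
$u_0=1+\log(1/\eta)$ and
$$h(u)=\begin{cases}
\eta\sqrt{u/n},&\eta^2/n\leq u\leq1/n,\\
\eta u,&1/n\leq u\leq1,\\
\eta e^{u-1},&1\leq u\leq u_0.\end{cases}$$
Then $h(u)\leq u\wedge1$ and $\tau(1/h(u))\geq u+(u\wedge1)$.
\end{lemma}

\begin{proof}
The first claim is immediate. By the definition of $\eps_n$,
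$$\tau(y)\geq\frac1m\log\frac{2e^2m}{\eta y},\qquad
1\leq m<n,\ y\geq m.$$
For $1/n\leq u\leq1$, the integer $m=(n-1)\wedge\lfloor1/u\rfloor$
satisfies
\begin{equation}
1\leq m<n,\qquad u\leq1/m\leq2u,\label{Choice}
\end{equation}
and gives $\tau(1/(\eta u))\geq2u$. For $u\leq1/n$ we use that
$y^2\tau(y)$ is non-decreasing, so that
$\tau(1/h(u))\geq nu\,\tau(n/\eta)\geq2u$. For $1\leq u\leq u_0$, take
$m=1$.
\end{proof}

\begin{proposition}\label{Add}
Any two matched $n$-assemblies satisfy
$$|\E[X_{(n)}]-\E[Y_{(n)}]|\leq
C\eps_n\big(\E[X_{(n)}]+\E[Y_{(n)}]\big).$$
\end{proposition}

\begin{proof}
We may assume $2e^2\eps_n<1$. Take $\eta$ as in Lemma \ref{Scale}, and
let $u_i(S)$ be the functions of Lemma \ref{Split} for
$X_1,\ldots,X_n$. We regularise them by setting
$$v_i(S)=(1-\eta)u_i(S)+\eta S/n,\qquad U_i=v_i(\xi).$$
Then $\sum_iU_i=\xi$. By concavity, (\ref{LM}) and Lemma \ref{Split},
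$$\sum_i\E[L_{X_i}(U_i)]\geq(1-\eta)\E[X_{(n)}],\qquad
\sum_i\E[L_{Y_i}(U_i)]\leq\E[Y_{(n)}].$$

The inverse of $v_i$ has Lipschitz constant at most $n/\eta$, so $U_i$
has a density bounded by $n/\eta$. Relabel so that
$v_1^{-1}(1)\leq\ldots\leq v_n^{-1}(1)$. If $U_i\geq u\geq1$, then
$U_j\geq1$ for all $j<i$, and so $\xi\geq u+i-1$. Therefore
$\PP[U_i\geq u]\leq e^{1-i}e^{-u}$ for $u\geq1$.

Proposition \ref{Average} thus applies to $U_i$ with
$a_i=\max(\E[U_i],1/n,e^{1-i})$. Since $\sum_ia_i\leq4$, it gives,
together with (\ref{Super}),
\begin{align*}
(1-\eta)\E[X_{(n)}]-\E[Y_{(n)}]
&\leq C\eta\sum_i\big(L_{X_i}(a_i)+L_{Y_i}(a_i)\big)\\
&\leq C\eta\big(\E[X_{(n)}]+\E[Y_{(n)}]\big).
\end{align*}
Let $\eta$ decrease to $2e^2\eps_n$, and then exchange the two
assemblies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{Main}]
Proposition \ref{Coarse}, (\ref{Choice}) and concavity give
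$L_{X_i}(u)\leq C\gamma_n^{-1}L_{Y_i}(u)$ for $1/n\leq u\leq1$. By
(\ref{LM}) and Lemma \ref{Split},
$$\E[X_{(n)}]\leq\sum_iL_{X_i}(u_i(1))
\leq\frac C{\gamma_n}\sum_iL_{Y_i}\Big(u_i(1)\vee\frac1n\Big)
\leq\frac C{\gamma_n}\E[Y_{(n)}].$$
Substitute this in the right hand side of Proposition \ref{Add}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Factor}]
Matched assemblies have the same $M_i$, and by (\ref{Old}) their
performances are at most $2\max_iM_i$. The first claim follows from
Proposition \ref{Add}.

For the second we may assume $\eps_n>0$ and start from the assemblies
in (\ref{Pair}). Write $X_i=q_{X_i}(\xi_i)$ and $Y_i=q_{Y_i}(\xi_i)$,
with independent standard exponential $\xi_i$, and add to both
$$Z_i=\frac{1-M_i}{1-e^{-n\delta}}\,1_{\{\xi_i<\delta\}}.$$
This adds the same atom at $\delta$ to $\mu_{X_i}$ and $\mu_{Y_i}$.
The new assemblies are therefore matched, and all their $M_i$ equal
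$1$. Now $\max_i(X_i+Z_i)$ differs from $X_{(n)}+Z_{(n)}$ by at most
$1$, and only on an event of probability at most $n\delta$. The same
holds for $Y$. So the difference of the performances changes by at
most $2n\delta$, and it suffices to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Consec}]
The $k$th term of $\tau(y)$ is at least
$\frac12\log\frac{(k+1)^2+y^2}{k^2+y^2}$. Hence
\begin{equation}
\frac12\log\Big(1+\frac{N^2}{2y^2}\Big)\leq\tau(y)\leq
\frac{2N^2}{y^2},\qquad y\geq1.\label{TauN}
\end{equation}
By Bernoulli's inequality,
$e^{-m\tau(y)}\leq(1+mN^2/(2y^2))^{-1/2}$. This gives
$\eps_n\leq1\wedge(\sqrt{2n}/N)$ and
$\gamma_n\geq c\,(1\wedge(N^2/n))$. The reverse inequalities, up to
constants, follow from the upper bound in (\ref{TauN}) with $m=n-1$,
taking $y=m\vee(N\sqrt m)$ for $\eps_n$. Now apply Theorems \ref{Main}
and \ref{Factor}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Design}]
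Any admissible $\Lambda$ has $\tau(y)\leq2rN/y^2$. Taking $m=n-1$ and
$y=\sqrt{mrN}$ gives $\eps_n\geq c\sqrt{n/(rN)}$. Next, put
$\eta=2e^2\eps_n$. If $\eta\leq1$, Lemma \ref{Scale} shows that
$$\pi r\geq\int_0^\infty\tau(y)\,dy\geq
\int_{1/\eta}^{n/\eta}\frac2{\eta y}\,dy=\frac{2\log n}\eta.$$
Thus $\eps_n\geq c(\log n)/r$, which is also true if $\eta>1$. This
proves the lower bound.

For the upper bound, put $j_0=\lceil\log_2n\rceil$ and
$p=\lfloor r/(2j_0+2)\rfloor$, so that $p\geq1$ and
$p\asymp r/\log n$. Let $\Lambda$ consist of the numbers $2^jk\leq N$
with $1\leq k\leq p$ and $0\leq j\leq j_0$, together with the
$\lfloor r/2\rfloor$ largest integers not exceeding $N$. Then
$|\Lambda|\leq r$, and
$$\tau(y)\geq\begin{cases}
\frac12\log(1+p^2/(2y^2)),&1\leq y\leq p,\\
p/(4y),&p\leq y\leq N\wedge(np),\\
crN/y^2,&y\geq N.\end{cases}$$
The first line is (\ref{TauN}). The second uses the sizes $2^jk$ for
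the $j$ with $y/2<2^jp\leq y$, and the third uses the
$\lfloor r/2\rfloor$ largest sizes.

In these three ranges, $(m/y)e^{-m\tau(y)}$ is at most
$\sqrt2\,m(2/3)^{(m-1)/2}/p$, $C/p$ and $C\sqrt{m/(rN)}$ respectively.
For $y\geq np$ it is at most $1/p$. Hence
$\eps_n\leq C/p+C\sqrt{n/(rN)}$. The same three lines with $y=m$ give
$\gamma_n\geq c$, and Theorem \ref{Main} applies. The last assertion
follows on letting $N\to\infty$.
\end{proof}

\section{Comparison Results}\label{Comp}

This section concerns one matched pair $X,Y$. Three propositions show
how close $L_X$ and $L_Y$ must be, and two more construct the pairs
used in the lower bounds. We write
$$J=L_X-L_Y,\qquad L=L_X+L_Y,\qquad\mu=\mu_X+\mu_Y,\qquad
\omega(x)=(1+|x|)^{-3}.$$
The first proof divides by a Blaschke product, as is usual in M\"untz
theory. It then integrates over a semicircle against a weight that
vanishes at its ends, a device borrowed from Newman's proof of the
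prime number theorem \cite{New80}.

\begin{proposition}\label{Local}
Let $X$ and $Y$ be matched. If $0<h\leq d\leq u$ and
$\tau(1/h)\geq u+d$, then
\begin{equation}
|J(u)|\leq C\Big(\frac hd\Big)^3L(h)
+Ch\int_{(u/2,\infty)}\omega\Big(\frac{s-u}h\Big)\,d\mu(s).\label{Loc}
\end{equation}
In particular,
\begin{equation}
|J(u)|\leq C\,\frac hd\,L(d).\label{Crude}
\end{equation}
\end{proposition}

\begin{proof}
Put $R=1/h$ and $D=M_X-M_Y$. For $\re z>0$,
$$|1-e^{-zs}|\leq2\wedge(|z|s)\leq|z+2R|\,(s\wedge h).$$
So $D(z)/(z+2R)$ is analytic and bounded by $L(h)$ in the right
half-plane, and it vanishes on $\Lambda$. By the Schwarz lemma, the
bound persists after division by finitely many of the factors
$(k-z)/(k+z)$, $k\in\Lambda$. When $|z|=R$,
$$\Big|\frac{k-z}{k+z}\Big|^2=\frac{1-v}{1+v}\leq e^{-2v},
\qquad v=\frac{2k\re z}{k^2+R^2}.$$
Letting the finite set of factors exhaust $\Lambda$, we obtain
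\begin{equation}
|D(z)|\leq3RL(h)e^{-(u+d)\re z},\qquad|z|=R,\ \re z>0.\label{Arc}
\end{equation}

Let $\Gamma$ be the right half of the unit circle, oriented
anticlockwise. For real $x$, put
$$V(x)=\frac1{2\pi i}\int_\Gamma(\zeta+\zeta^{-1})^2e^{x\zeta}\,d\zeta,
\qquad W(x)=V(x)-x^+.$$
The same integral over the whole circle equals $x$. So for $x\geq0$,
$W(x)$ is minus the integral over the left half. It follows that $W$
is continuous and that, for $x\neq0$,
\begin{equation}
|W(x)|\vee|W'(x)|\leq\frac2\pi\int_{-\pi/2}^{\pi/2}
\cos^2\vartheta\;e^{-|x|\cos\vartheta}\,d\vartheta\leq C\omega(x).
\label{Decay}
\end{equation}
With $W(-\infty)=0$, Fubini's theorem and the identity
$u-(u-s)^+=s\wedge u$ give
\begin{multline*}
\frac h{2\pi i}\int_\Gamma(\zeta+\zeta^{-1})^2e^{u\zeta/h}
D(\zeta/h)\,d\zeta\\
=J(u)+\int h\Big[W\Big(\frac uh\Big)-W\Big(\frac{u-s}h\Big)\Big]
\,d(\mu_X-\mu_Y)(s).
\end{multline*}
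By (\ref{Arc}) and (\ref{Decay}), the left hand side has modulus at
most $CL(h)\omega(d/h)$. For $s\leq u/2$, the integrand on the right
has modulus at most $C\omega(u/h)(s\wedge h)$. For $s>u/2\geq h/2$,
its modulus is at most
$C\omega(u/h)(s\wedge h)+Ch\,\omega((s-u)/h)$. This proves
(\ref{Loc}). Finally, (\ref{Crude}) follows from
$\mu((u/2,\infty])\leq\mu((d/2,\infty])\leq2L(d)/d$.
\end{proof}

For very small $u$, the estimate (\ref{Crude}) is too weak for our
purpose. However, the integral in (\ref{Loc}) is concentrated near
$s=u$, so averaging over $u$ improves it. This is the reason for the
regularisation in the proof of Proposition \ref{Add}.

\begin{proposition}\label{Average}
Let $X$ and $Y$ be matched, let $\eta$ be as in Lemma \ref{Scale}, and
let $1/n\leq a\leq1$. Suppose that $U\geq0$ has a density bounded by
$n/\eta$, that $\E[U]\leq a$, and that $\PP[U\geq u]\leq ae^{-u}$ for
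$u\geq1$. Then $\E|J(U)|\leq C\eta L(a)$.
\end{proposition}

\begin{proof}
By Lemma \ref{Scale}, Proposition \ref{Local} applies on
$[\eta^2/n,u_0]$ with $h=h(u)$ and $d=u\wedge1$. We show that each of
five ranges of $U$ contributes at most $C\eta L(a)$. Note that
$aL(1)\leq L(a)$ by concavity.

\begin{enumerate}
\item The event $U<\eta^2/n$ has probability at most $\eta$, and on it
$|J(U)|\leq L(U)\leq L(a)$.

\item On $\eta^2/n\leq U<1/n$, the first term of (\ref{Loc})
contributes at most
$$CL(a)\,\frac n\eta\int_{\eta^2/n}^\infty
\Big(\frac{\eta^2}{nu}\Big)^{3/2}du\leq C\eta L(a).$$
For the second term, fix $s$. Only $u<(2s)\wedge(1/n)$ occurs, and
there $h(u)\leq H$, where $H^2=\eta^2((2s)\wedge(1/n))/n$. Since
$h\,\omega(x/h)$ increases with $h$, the integral over $u$ is at most
$$\frac n\eta\int_{-\infty}^\infty H\,\omega\Big(\frac{s-u}H\Big)du
=\frac{nH^2}\eta\leq2\eta\,(s\wedge a).$$
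Integrating against $\mu$ gives at most $2\eta L(a)$.

\item On $1/n\leq U<1$, (\ref{Crude}) gives $|J(U)|\leq C\eta L(U)$.
By Jensen's inequality, $\E[L(U)]\leq L(a)$.

\item Suppose $1\leq U\leq u_0$, and let $j=\lfloor U\rfloor$. Then
$h(U)\leq1\wedge(\eta e^j)$, so
$$|J(U)|\leq C(\eta e^j)^3L(1)
+C\eta e^j\int_{(1/2,\infty)}\omega(s-j)\,d\mu(s).$$
Each value of $j$ has probability at most $ae^{-j}$. Summing over
$1\leq j\leq u_0$ gives at most
$$Ca\big(\eta^3e^{2u_0}L(1)+\eta\,\mu((1/2,\infty))\big)
\leq C\eta\,aL(1).$$

\item By (\ref{Crude}), $|J(u_0)|\leq CL(1)$. On $[1,\infty)$ we have
$|J'|\leq q_X+q_Y\leq L(1)$ almost everywhere. So the event $U>u_0$
contributes at most
$$CL(1)\big(\PP[U>u_0]+\E[(U-u_0)^+]\big)\leq CaL(1)e^{-u_0}
\leq C\eta\,aL(1).$$
\end{enumerate}
Adding the five contributions completes the proof.
\end{proof}

The next comparison remains useful when $\Lambda$ is too sparse to
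give a small relative error.

\begin{proposition}\label{Coarse}
Let $X$ and $Y$ be matched, $m\geq1$ and
$0<\gamma\leq1\wedge(m\tau(m))$. Then
$L_X(1/m)\leq C\gamma^{-1}L_Y(1/m)$.
\end{proposition}

\begin{proof}
By monotonicity and concavity, it suffices to find $u$ with
$c\gamma\leq mu\leq C/\gamma$ and $L_X(u)\leq2L_Y(u)$. Let $A\geq8$ be
a large absolute constant. If some $k\in\Lambda$ lies in
$[m\gamma/A,Am/\gamma]$, then $u=1/k$ will do, by (\ref{LM}).
Otherwise, summing over $k\in\Lambda$,
$$\sum_{k<m\gamma/A}\frac km+\sum_{k>Am/\gamma}\frac mk
\geq\frac{m\tau(m)}2\geq\frac\gamma2.$$
If the first sum is at least $\gamma/4$, put $R=m\gamma/A$ and use
$\tau(R)\geq\sum_{k<R}k/R^2$. If not, put $R=Am/\gamma$ and use
$\tau(R)\geq\sum_{k>R}1/k$. In both cases $\tau(R)\geq A/(4R)$.

Apply (\ref{Crude}) with $h=1/R$ and $u=d=A/(8R)$. For large $A$ it
gives $|J(u)|\leq L(u)/3$, and hence $L_X(u)\leq2L_Y(u)$. Moreover,
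$mu$ is $A^2/(8\gamma)$ or $\gamma/8$.
\end{proof}

We turn to the constructions. Write $\hat b(z)=\int e^{-zs}b(s)\,ds$,
and similarly for measures. We use the Paley--Wiener theorem
\cite[Chapter 19]{Rud} in the following form. Suppose that a function
is analytic near the half-plane $\re z\geq0$, is $O(1/(1+|z|))$ in it,
and is real on $[0,\infty)$. Then it equals $\hat b$ for a real
$b\in L^2(0,\infty)$, and $\hat b(iy)$ is the Fourier transform of
$b$. We also use the Carlson--Beurling inequality: if $\beta$ is the
Fourier transform of any translate of $b$, then for every $d>0$,
\begin{equation}
\|b\|_1\leq C\big(d^{1/2}\|\beta\|_2+d^{-1/2}\|\beta'\|_2\big).
\label{CB}
\end{equation}
It follows from the Cauchy--Schwarz inequality with weight $d^2+s^2$
and Plancherel's theorem.

In the first construction we take a short oscillating function and
alter it slightly, so that its Laplace transform vanishes at all the
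prescribed points.

\begin{proposition}\label{Fine}
Suppose that $\sum_{k\in\Lambda}1/k<\infty$, and let $m\geq1$ be an
integer. There are matched $X$ and $Y$ with values in $[0,1]$, and
$t\in[0,1]$, such that
$$\big|\E[X^{(m)}\vee t]-\E[Y^{(m)}\vee t]\big|\geq
c\,\sup_{y\geq m}\frac my\,e^{-m\tau(y)}.$$
\end{proposition}

\begin{proof}
The supremum is attained at some $R\geq m$. The right derivative there
is non-positive, so $m|\tau'(R)|\leq1/R$. Put $d=R/m\geq1$, and let
$\lambda$ range over the numbers $k/R$, $k\in\Lambda$. The product
$$B(z)=\prod_\lambda\frac{\lambda-z}{\lambda+z}$$
is analytic near $\re z\geq0$ and bounded by $1$ in that half-plane.
We have $B(iy)=e^{-i\Theta(y)}$, where
$\Theta(y)=2\sum_\lambda\arctan(y/\lambda)$ has derivative
$$T(y)=\sum_\lambda\frac{2\lambda}{\lambda^2+y^2}=R\tau(Ry).$$
By the choice of $R$,
$|T'(1)|=\sum_\lambda4\lambda/(\lambda^2+1)^2\leq d$. Termwise
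comparison with this sum gives
\begin{align}
|T(y)-T(1)|&\leq d\,(y^2\vee y^{-2}),&&y\neq0,\label{T1}\\
|T'(y)|\vee|T''(y)|&\leq3d,&&1\leq|y|\leq2.\label{T2}
\end{align}

Put $g(z)=z^2/(1+z)^5$ and define $b\in L^2(0,\infty)$ by
$\hat b=gB$. A translate of $b$ has Fourier transform
$\beta(y)=g(iy)e^{i(T(1)y-\Theta(y))}$. We have $\|\beta\|_2\leq C$
and, by (\ref{T1}), $\|\beta'\|_2\leq Cd$. So (\ref{CB}) gives
$\|b\|_1\leq C\sqrt d$.

Fix, once and for all, a smooth even function $\chi\geq0$ supported in
$1\leq|y|\leq2$ with $\int\chi=2\pi$. Let $A\geq1$ be an absolute
constant to be chosen, and put $x_0=T(1)+Ad$. Define
$$w(x)=\frac1{2\pi}\int\chi(y)e^{i(x-x_0)y}\,dy,\qquad
v(x)=\frac1{2\pi}\int\frac{\chi(y)}{g(iy)}\,e^{i\Phi_x(y)}\,dy,$$
where $\Phi_x(y)=(x-x_0)y+\Theta(y)$. These are real Schwartz
functions, and taking Fourier transforms shows that $b*v=w$. Also
$\|w\|_1\leq C$, and $w(x)\geq\cos1>\frac12$ for $|x-x_0|\leq\frac12$.

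For $x\leq0$ and $y$ in the support of $\chi$, we have
$-\Phi_x'(y)\geq|x|+Ad$, because $T(y)\leq T(1)$. By (\ref{T2}), both
$|\Phi_x''|$ and $|\Phi_x'''|$ are at most $3|\Phi_x'|$ there. Two
integrations by parts therefore give $|v(x)|\leq C(|x|+Ad)^{-2}$ for
$x\leq0$. Set $f=b*(v1_{(0,\infty)})$. Then
$$\|f-w\|_1\leq\|b\|_1\int_{-\infty}^0|v(x)|\,dx
\leq\frac C{A\sqrt d}\leq\frac1{24}$$
once $A$ is large enough.

The function $f$ is supported in $[0,\infty)$. Its transform $\hat f$
has the factor $gB$, so it vanishes at $0$ and at every $\lambda$. In
particular $\ell=\int f^+=\int f^-$, and $0<\ell\leq C$. Let $\mu_X$
and $\mu_Y$ be the probability measures with densities
$Rf^+(Rs)/\ell$ and $Rf^-(Rs)/\ell$. Then $X$ and $Y$ take values in
$[0,1]$. They are matched, since for $k\in\Lambda$
$$M_X(k)-M_Y(k)=\big(\hat f(0)-\hat f(k/R)\big)/\ell=0.$$

It remains to bound
$\Delta=\max_{0\leq t\leq1}|\E[X^{(m)}\vee t]-\E[Y^{(m)}\vee t]|$ from
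below. For $0\leq p\leq1$, since survival functions are
non-increasing,
\begin{align*}
\int\big((1-e^{-ms})\wedge p\big)\,d\mu_X(s)
&=\int_0^1\big(\PP[X^{(m)}>t]\wedge p\big)\,dt\\
&=\min_{0\leq t\leq1}\big(\E[X^{(m)}\vee t]-(1-p)t\big),
\end{align*}
and likewise for $Y$. With $G(x)=1-e^{-x/d}$, it follows that
$|\int(G\wedge p)f\,dx|\leq\ell\Delta$ for every such $p$.

Now let $[p-\alpha,p+\alpha]$ be the image of
$I=[x_0-\frac12,x_0+\frac12]$ under $G$. The function
$$H=(\alpha-|G-p|)^+
=2(G\wedge p)-\big(G\wedge(p-\alpha)\big)-\big(G\wedge(p+\alpha)\big)$$
is supported in $I$ and bounded by $\alpha$. On $I$, the derivative
$G'$ has mean $2\alpha$ and varies by a factor of at most $e$. Hence
$\int H\,dx\geq\alpha^2/(2e\alpha)\geq\alpha/6$, and
$$4\ell\Delta\geq\int Hf\,dx\geq\frac12\int H\,dx-\alpha\|f-w\|_1
\geq\frac\alpha{24}.$$
Finally, $x_0/d=m\tau(R)+A$, so
$2\alpha\geq G'(x_0+\frac12)\geq e^{-A-1/2}\,(m/R)\,e^{-m\tau(R)}$.
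\end{proof}

When $m\tau(m)$ is small, even the performance of a similar
$m$-assembly is uncertain by a large factor.

\begin{proposition}\label{Rough}
Let $m\geq1$ be an integer with $\gamma=m\tau(m)\leq1$. There are
bounded matched $X$ and $Y$ such that $M_X(m)\geq\frac12-C\gamma$ and
$M_Y(m)\leq C\gamma$.
\end{proposition}

\begin{proof}
Let $\lambda$ range over the numbers $k/m$, $k\in\Lambda$. Then
\begin{equation}
\sum_{\lambda\leq1}\lambda+\sum_{\lambda>1}\frac1\lambda
\leq\sum_\lambda\frac{2\lambda}{\lambda^2+1}=\gamma.\label{Small}
\end{equation}
We treat the large and the small sizes separately, by means of
$$P(z)=\frac1{1+z}\prod_{\lambda>1}
\frac{\gamma\lambda-z}{\gamma\lambda+z},\qquad
Q(z)=\frac{z^2}{(1+z)^2}\prod_{\lambda\leq1}
\frac{z-\lambda/\gamma}{z+\lambda/\gamma}.$$

By (\ref{Small}), on the imaginary axis the argument of the product in
$P$ has first and second derivatives bounded by $2$. So $P(iy)$ and
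its first two derivatives have $L^2$ norms at most $C$. Therefore
$P=\hat b$, where $\int_0^\infty(1+s^2)^2b(s)^2\,ds\leq C$. It follows
that $\int(1+s)|b(s)|\,ds\leq C$ and $\int b=P(0)=1$. The function
$b_\gamma(s)=b(s/\gamma)/\gamma$ thus satisfies
$$\hat b_\gamma(z)=P(\gamma z),\qquad\int b_\gamma=1,\qquad
\|b_\gamma\|_1\leq C,\qquad\int s|b_\gamma(s)|\,ds\leq C\gamma.$$

The function $Q$ is rational, with $Q(\infty)=1$. By (\ref{Small}), it
is analytic and bounded by $C$ on $|z|\geq2$. Cauchy's estimates give
$zQ(z)=z+\kappa+Q_1(z)$, where $|\kappa|\leq C$ and
$|Q_1(z)|+|Q_1'(z)|\leq C/|z|$ for $|z|\geq3$. At $z=iy$, the argument
of the product in $Q$ has derivative bounded by $2/y^2$. Because of
the factor $z^2$ in $Q$, both $Q_1(iy)$ and $Q_1'(iy)$ are then
bounded by $C$ for $|y|\leq3$. By the Paley--Wiener theorem and
(\ref{CB}), $\kappa+Q_1$ is the transform of a real measure on
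$[0,\infty)$ of total variation at most $C$. A dilation of this
measure, which we call $\nu$, satisfies
$$zQ(z/\gamma)=z+\gamma\hat\nu(z).$$

Let $\varphi(s)=e^{-s}1_{\{s>0\}}$ and
$$f=b_\gamma*\varphi-b_\gamma-\gamma\,\nu*b_\gamma*\varphi.$$
Then $f\in L^1(0,\infty)$, and
$\hat f(z)=-zP(\gamma z)Q(z/\gamma)/(1+z)$ vanishes at $0$ and at
every $\lambda$. Since $\|\varphi(\cdot-s)-\varphi\|_1\leq2s$ for
$s\geq0$, we have $\|b_\gamma*\varphi-\varphi\|_1\leq C\gamma$.
Consequently
$$\int(s\wedge1)\,|f(s)-\varphi(s)|\,ds\leq C\gamma.$$
Let $\mu_X$ and $\mu_Y$ have the densities $mf^+(ms)$ and $mf^-(ms)$.
As before, $X$ and $Y$ are bounded and matched. Finally,
$$M_X(m)=\int(1-e^{-s})f^+(s)\,ds\geq\tfrac12-C\gamma,\qquad
M_Y(m)=\int(1-e^{-s})f^-(s)\,ds\leq C\gamma,$$
because $\int(1-e^{-s})\varphi(s)\,ds=\frac12$ and
$f^-\leq|f-\varphi|$.
\end{proof}

\end{document}
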